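# On finiteness of switchings and solutions of definable differential generalized equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study differential generalized equations (DGEs) with data definable in an o-minimal structure, and their continuous solutions in a compact definable part of the constraint set. We prove that the number of switchings on $[0,T]$ is uniformly $O(1+T)$ for every Lipschitz definable dynamics, with auxiliary states allowed, if and only if the constraint has the isolated calmness property with one constant at all points. This condition holds under strong regularity. It also holds under metric regularity alone when the constraint has locally finitely many solutions. Trajectories may then branch, but each initial state generates only finitely many of them. They are piecewise smooth and obey a Lipschitz error bound. Under these regularity conditions, an Euler–Cauchy path-following scheme can track each solution with grid error $O(h^2)$, without any smoothness assumption on the solution. If no solution from the initial point reaches the boundary of the region considered, then every sequence computed by the nearest-point rule lies within $O(h)$ of an exact solution.

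## 1. Introduction

Our subject is the *differential generalized equation (DGE)* of [1],

$$\dot x(t)=g(x(t),u(t)),\qquad 0\in f(x(t),u(t))+F(u(t))\qquad\text{for all }t\in[0,T],\tag{1}$$

where $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^d$, and $F:\mathbb R^m\rightrightarrows\mathbb R^d$. A *solution* always means a pair with $u(\cdot)$ continuous and $x(\cdot)$ continuously differentiable.

Cibulka, Preininger and Roubal [2] showed that pointwise regularity of the inclusion in (1) is uniform on compact sets. They used this to analyse path-following under metric regularity, which is weaker than the customary strong regularity. Their second-order estimate assumes that $u(\cdot)$ has a Lipschitz derivative. Without strong regularity, it says that *some* sequence generated by the scheme follows a given solution. This leaves three questions. How many solutions are there? Are they piecewise smooth? What does a sequence that is actually computed approximate? We answer them for data definable in an o-minimal structure, for example analytic $f$ and $g$ and semialgebraic $F$, when the inclusion has locally finitely many solutions.

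In the second section, we prove a uniform non-oscillation theorem for differential inequalities with definable Lipschitz data. It implies that $C^1$-curves which switch among finitely many definable Lipschitz vector fields enter a given definable set a bounded number of times per unit of time. We use the Rolle argument of Khovanskii [3] (see also [4]) and a decomposition theorem of Kurdyka and Parusiński [5]. The descent through sets of decreasing dimension is in the spirit of Nesterenko's zero estimates [6]. Related results concern polynomial vector fields [7,8], rotation of trajectories of Lipschitz fields [9], and definable gradient fields [10].

The third section contains the main results. We characterize the definable constraints for which a uniform switching bound holds for all Lipschitz definable dynamics, with auxiliary states allowed (Theorem 3.3). On compact definable sets, the characterizing condition gives piecewise smoothness and at most exponentially many solutions in $T$ from each initial state (Theorem 3.4). It follows from metric regularity when $\dim\operatorname{gph}F\le d$ (Theorem 3.6).

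The closest earlier results exclude accumulation of switchings, known as Zeno behaviour, for linear complementarity systems with the P-property [11] and for strongly regular analytic systems with polyhedral constraints [12]. Uniform bounds are known for Lipschitz piecewise affine systems [13] and for a class of piecewise analytic fields [14]. Existence of finitely switching solutions for a class of polynomial problems is studied in [15]. Our setting includes second-order and semidefinite cones, as well as problems that do not reduce to a differential equation because their solutions branch.

In the fourth section, we derive an error bound for the solution set under the same condition and apply it to the scheme of [2]. The idea of obtaining second order from bounded variation of $\dot u$ is taken from [16] and is mentioned in [2]. There this property is a hypothesis, while here it follows from assumptions on the data.

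**Basic notation.** All norms are Euclidean. We write $\mathbb B_r(x)$ for a closed ball and $d(x,A)$ for the distance from $x$ to $A$. The *fibres* of $Z\subset\mathbb R\times\mathbb R^n$ are the sets $Z_t:=\{x\mid(t,x)\in Z\}$. Intervals may be singletons. A function has *constant sign* if it is everywhere positive, everywhere zero, or everywhere negative.

Let $G:\mathbb R^m\rightrightarrows\mathbb R^d$ and $0\in G(u)$. As in [17], $G$ is *regular* at $u$ for $0$ if, for some $\kappa>0$, we have $d(v,G^{-1}(y))\le\kappa\,d(y,G(v))$ for all $(v,y)$ near $(u,0)$. It is *strongly regular* if, in addition, $G^{-1}$ has a single-valued localization there. It is *strongly subregular with the constant $\kappa$* if $\|v-u\|\le\kappa\|y\|$ for all $(v,y)\in\operatorname{gph}G$ near $(u,0)$.

## 2. Uniform non-oscillation

We fix an o-minimal structure on the real field and call its sets, and the mappings whose graphs belong to it, *definable*. Semialgebraic sets and globally subanalytic sets are examples. We use the following facts [18,19].

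- Sets described by first-order formulas in definable sets are definable. Definable subsets of $\mathbb R$ are finite unions of intervals.
- Given $r\in\mathbb N$ and finitely many definable sets and functions, the space has a finite cylindrical partition into definable connected $C^r$-manifolds, called *cells*, such that each given set is a union of cells. On each cell in its domain, each given function agrees with a definable $C^r$-function defined on a neighbourhood of that cell.
- Dimension is preserved by definable bijections and is additive along fibres of constant dimension. The boundary of a definable subset of $\mathbb R^n$ has dimension less than $n$. The finite members of a definable family of sets have bounded cardinality.

A definable real function $\psi$ which is Lipschitz with a constant $L$ on a set $D$ has the definable Lipschitz extension $x\mapsto\inf_{a\in D}(\psi(a)+L\|x-a\|)$. We extend vector functions coordinatewise.

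We also need the quasi-convex decomposition with a parameter [5, Section 1]: *there is $M_n>0$ such that each definable subset of $\mathbb R\times\mathbb R^n$ is a finite union of definable sets $B$ for which any two points $a,b$ of any fibre $B_t$ are joined in $B_t$ by an arc of length at most $M_n\|a-b\|$.*

**Lemma 2.1:** *Let $Z\subset\mathbb R\times\mathbb R^n$ be definable and $\theta>0$. Then $Z$ is a finite union of definable sets $B$, each having a subspace $V\subset\mathbb R^n$ such that*

$$d(a-b,V)\le\theta\|a-b\|\quad\text{whenever }t\in\mathbb R\text{ and }a,b\in B_t.$$

*Moreover, $V$ is a tangent space of a $C^1$-manifold contained in a fibre of $Z$.*

**Proof:** We may assume that $Z$ is a $C^1$-cell. The orthogonal projector $P(t,a)$ onto the tangent space of $Z_t$ at $a$ is definable. Split $Z$ into finitely many definable sets on which $P$ varies by at most $\theta/M_n$, and apply the quasi-convex decomposition to each of them. For a resulting non-empty set $B$, let $V$ be the range of one of the values of $P$ on $B$. The derivative of a unit-speed arc in $B_t$ lies within $\theta/M_n$ of $V$ almost everywhere. Integration gives the estimate. ∎

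**Definition 2.2:** A function on $\mathbb R\times\mathbb R^n$ is *admissible* if it is definable and Lipschitz in the second variable, with a constant independent of the first. A *gauge* is a non-negative admissible function. A *$p$-graph* is a set $\{(t,y,z)\mid z=\varphi(t,y)\}$, where $(y,z)\in\mathbb R^p\times\mathbb R^{n-p}$ are fixed orthonormal coordinates in $\mathbb R^n$ and $\varphi$ is admissible.

An admissible function is continuous outside finitely many hyperplanes $t=\mathrm{const}$. Indeed, for all but finitely many $t$, cell decomposition gives continuity at $(t,x)$ for a dense set of $x$. The Lipschitz condition then gives it for every $x$.

Next, *a definable set whose fibres have dimension at most $p$ is covered by finitely many $p$-graphs*. To see this, use Lemma 2.1 with $\theta=1/2$ and enlarge each $V$ to dimension $p$. In the coordinates $V\times V^\perp$, each $B_t$ is the graph of a function with Lipschitz constant $1$. Extend it by the formula above, taking zero if $B_t=\emptyset$.

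By a *curve* we mean a continuous mapping $x$ from a compact interval to $\mathbb R^n$. We say that it visits $A\subset\mathbb R\times\mathbb R^n$ at time $t$ if $(t,x(t))\in A$.

**Definition 2.3:** For disjoint $A,B\subset\mathbb R\times\mathbb R^n$, let $\operatorname{alt}(x;A,B)$ be the supremum of the lengths of increasing sequences of times at which $x$ visits $A$ and $B$ alternately. Let $\rho$ be a gauge.

(i) The sets $A$ and $B$ are *$\rho$-separated* if they are disjoint and there is $c>0$ such that

$$\rho(t,a)+\rho(t,b)\le c\|a-b\|\quad\text{whenever }t\in\mathbb R,\ a\in A_t,\ b\in B_t.\tag{2}$$

(ii) A family $\mathcal X$ of curves is *$\rho$-tame* if $\sup_{x\in\mathcal X}\operatorname{alt}(x;A,B)<\infty$ for every pair of $\rho$-separated definable sets. It is *tame* if this holds for $\rho\equiv0$.

Since $\rho$ is admissible, it suffices to bound one of the two summands in (2). Tameness means that, for each definable $A$, the sets $\{t\mid(t,x(t))\in A\}$, $x\in\mathcal X$, have a bounded number of connected components.

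To *cut* a family means to partition the domain of each curve into a bounded number of intervals, and to pass to the restrictions to all compact subintervals of these. Alternation numbers are bounded for the cut family if and only if they are bounded for the original one.

If the numbers $\operatorname{alt}(x;A,B)$ are bounded, we can cut so that each curve misses $A$ or misses $B$. Indeed, the alternation number up to time $t$ is non-decreasing in $t$. It increases strictly between a visit to one set and a later visit to the other, so its level sets give the required partition. In particular, a tame family can be cut so that each curve stays in one member of a given finite definable partition.

**Lemma 2.4:** *Let $\rho$ and $\rho'$ be gauges and let $\mathcal X$ be $\rho'$-tame.*

(i) *If the restrictions of the curves of $\mathcal X$ to compact intervals along which $\rho<\rho'$ form a $\rho$-tame family, then $\mathcal X$ is $\rho$-tame.*

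(ii) *If $\mathcal X$ is $\rho$-tame, then it is $\min\{\rho,\rho'\}$-tame.*

**Proof:** The sets $D:=\{\rho\ge\rho'\}$ and $E:=\{2\rho<\rho'\}$ are disjoint. If $L$ is a Lipschitz constant of $\rho'-\rho$, then for $a\in D_t$ and $b\in E_t$ we have

$$\rho'(t,b)\le2(\rho'-\rho)(t,b)\le2L\|a-b\|.$$

Thus $D$ and $E$ are $\rho'$-separated. Cut so that each curve misses one of them. The curves missing $D$ are covered by the assumption in (i). For the remaining curves, note that if $A,B$ are $\rho$-separated, then $A\setminus E$ and $B\setminus E$ are $\rho'$-separated. This proves (i).

For (ii), apply (i) to $\min\{\rho,\rho'\}$ and $\rho'$. On the set where the former is smaller than the latter, it equals $\rho$. Hence the intersections of this set with a pair of $\min\{\rho,\rho'\}$-separated sets are $\rho$-separated. ∎

The next statement is the Rolle argument from [3,4].

**Lemma 2.5:** *Let $\Psi:\mathbb R\times\mathbb R^p\to\mathbb R^p$ and $\psi:\mathbb R\times\mathbb R^p\to\mathbb R^q$ be definable. Let $\mathcal Y$ be a tame family of $C^1$-solutions of $\dot y=\Psi(t,y)$. Then the $C^1$-curves $(y,z)$ with $y\in\mathcal Y$ and $\dot z=\psi(t,y)$ form a tame family.*

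**Proof:** Adding one coordinate at a time, we may assume that $q=1$. Given a definable set $A$, take a compatible $C^1$-cell decomposition. Over each cell of the $(t,y)$-space, membership in $A$ is determined by the signs of finitely many functions $z-\chi(t,y)$, with $\chi$ definable and $C^1$. Cut so that $(t,y(t))$ stays in one cell and all functions $\psi-\partial_t\chi-\nabla_y\chi\,\Psi$ have constant sign along it. Then each $z(t)-\chi(t,y(t))$ is monotone, so its sign changes at most twice. ∎

**Theorem 2.6:** *Let $\Phi:\mathbb R\times\mathbb R^n\to\mathbb R^n$ be admissible and let $\rho$ be a gauge. Then the family $\mathcal X$ of absolutely continuous curves, defined on intervals of length at most one and satisfying*

$$\|\dot x(t)-\Phi(t,x(t))\|\le\rho(t,x(t))\quad\text{for almost every }t,$$

*is $\rho$-tame.*

**Proof:** Denote by $(\mathrm T_n)$ the statement for $\rho\equiv0$ and all admissible $\Phi$ in dimension $n$. Statement $(\mathrm T_0)$ holds by o-minimality. For a $p$-graph given by $\varphi$, put

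$$\rho_\varphi(t,x):=\rho(t,x)+\|z-\varphi(t,y)\|,\qquad x=(y,z).$$

We prove the following claim by induction on $p$: *if $0\le p\le n$ and $(\mathrm T_0),\dots,(\mathrm T_p)$ hold, then $\mathcal X$ is $\rho_\varphi$-tame for every $p$-graph.* Below, $C$ denotes constants that depend only on $\Phi$, $\rho$, and $\varphi$.

*Step 1: reduction to one cell.* Define admissible functions

$$\Psi(t,y)=(\Psi^y,\Psi^z)(t,y):=\Phi(t,y,\varphi(t,y)),\qquad\sigma(t,y):=\rho(t,y,\varphi(t,y)).$$

Choose a cell decomposition of $\mathbb R\times\mathbb R^p$ such that, on each open cell, $\varphi$ and $\sigma$ are $C^1$ and every coordinate of

$$R:=\big(\Psi^z-\partial_t\varphi-\nabla_y\varphi\,\Psi^y,\ \ \partial_t\sigma+\nabla_y\sigma\,\Psi^y\big)$$

has constant sign. Cutting at finitely many fixed times, we may disregard the cells lying in hyperplanes $t=\mathrm{const}$ and the discontinuities of $\Psi$. Let $W$ be the union of the other non-open cells. Its fibres have dimension at most $p-1$, and it is empty if $p=0$.

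Suppose that $W\ne\emptyset$. Cover $\{(t,y,\varphi(t,y))\mid(t,y)\in W\}$ by finitely many $(p-1)$-graphs, given by functions $\varphi_i$. Put $\rho':=\min_i\rho_{\varphi_i}$. By induction and Lemma 2.4(ii), $\mathcal X$ is $\rho'$-tame. Each $\rho_{\varphi_i}-\rho$ is admissible and vanishes on the corresponding graph. Hence there is $C_0\ge1$ such that

$$\rho'(t,y,z)\le C_0\,\rho_\varphi(t,y,z)\quad\text{whenever }(t,y)\in W.$$

By Lemma 2.4(i), applied to $\rho_\varphi$ and $\rho'/C_0$, it suffices to treat curves for which $(t,y(t))$ avoids $W$. By connectedness, $(t,y(t))$ then stays in one open cell.

*Step 2: behaviour of the gauge.* For such a curve, set

$$e(t):=\big(z(t)-\varphi(t,y(t)),\ \sigma(t,y(t))\big).$$

Admissibility gives

$$\|e(t)\|\le C\rho_\varphi(t,x(t)),\qquad\|\dot x(t)-\Psi(t,y(t))\|\le C\|e(t)\|\quad\text{a.e.}\tag{3}$$

Since $\nabla_y\varphi$ and $\nabla_y\sigma$ are bounded, the chain rule yields

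$$\|\dot e(t)-R(t,y(t))\|\le C\|e(t)\|\quad\text{a.e.}$$

Cut the domains to length at most $\tau$. Each coordinate of $R$ has constant sign along the curve. Therefore, for $a\le s\le b$ in the domain,

$$|e_j(s)|\le|e_j(a)|+|e_j(b)|+C\tau\max_{[a,b]}\|e\|.$$

For small $\tau$, this gives $\max_{[a,b]}\|e\|\le C(\|e(a)\|+\|e(b)\|)$. Let $t_0$ minimize $\|e\|$ on the domain. Then

$$\|e(s)\|\le C\|e(t)\|\quad\text{whenever $s$ lies between $t_0$ and $t$.}\tag{4}$$

*Step 3: comparison with a tame curve.* On the same domain, let $\xi=(\eta,\zeta)$ solve

$$\dot\eta=\Psi^y(t,\eta),\qquad\dot\zeta=\Psi^z(t,\eta),\qquad\xi(t_0)=x(t_0).$$

These curves form a tame family, by $(\mathrm T_p)$ and Lemma 2.5. From (3), (4), and Grönwall's lemma, we get $\|y(s)-\eta(s)\|\le C\|e(t)\|$ for $s$ between $t_0$ and $t$. Hence $\|\dot x(s)-\dot\xi(s)\|\le C\|e(t)\|$ for almost all such $s$, and

$$\|x(t)-\xi(t)\|\le C\tau\,\rho_\varphi(t,x(t)).\tag{5}$$

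Let $A,B$ be $\rho_\varphi$-separated definable sets, with the constant $c$ in (2). Choose $\tau$ so small that the factor $\varepsilon:=C\tau$ in (5) satisfies $\varepsilon c<1$. Define

$$A':=\{(t,v)\mid\|v-a\|\le\varepsilon\rho_\varphi(t,a)\text{ for some }a\in A_t\},$$

and define $B'$ likewise. A common point of $A'$ and $B'$ would give $a\in A_t$ and $b\in B_t$ with $\|a-b\|\le\varepsilon c\|a-b\|$, which is impossible. By (5),

$$\operatorname{alt}(x;A,B)\le\operatorname{alt}(\xi;A',B'),$$

and the right-hand side is bounded. The claim is proved.

*Step 4: conclusion.* Assume $(\mathrm T_0),\dots,(\mathrm T_{n-1})$, let $\rho\equiv0$, and let $A$ be definable. Cover the set of all $(t,x)$ with $x$ on the boundary of $A_t$ by a finite non-empty collection of $(n-1)$-graphs, given by $\varphi_i$. By the claim and Lemma 2.4(ii), $\mathcal X$ is $\rho'$-tame for $\rho':=\min_i\rho_{\varphi_i}$. A segment joining $A_t$ to its complement contains a zero of $\rho'(t,\cdot)$. Thus $A$ and its complement are $\rho'$-separated, and $(\mathrm T_n)$ follows.

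So $(\mathrm T_n)$ holds for all $n$. For an arbitrary gauge, apply the claim with $p=n$, in which case $\rho_\varphi=\rho$. ∎

The gauge allows us to pass from one vector field to several.

**Theorem 2.7:** *Let $\Phi_1,\dots,\Phi_k:\mathbb R^n\to\mathbb R^n$ be definable and Lipschitz. Then the $C^1$-curves, defined on intervals of length at most one and satisfying*

$$\dot x(t)\in\{\Phi_1(x(t)),\dots,\Phi_k(x(t))\}\quad\text{for all }t,$$

*form a tame family.*

**Proof:** We use induction on $k$. Put $\rho:=\max_{i,j}\|\Phi_i-\Phi_j\|$. The curves satisfy $\|\dot x-\Phi_1(x)\|\le\rho(x)$, so the family is $\rho$-tame by Theorem 2.6. This settles $k=1$.

Let $k>1$. For a non-empty proper subset $I$ of $\{1,\dots,k\}$, set

$$\gamma_I:=\min_{i\in I,\,j\notin I}\|\Phi_i-\Phi_j\|,\qquad A_I:=\{\gamma_I\ge\rho/k>0\},\qquad B_I:=\{\gamma_I=0\}.$$

Put also $A_0:=\{\rho=0\}$ and $B_0:=\{\rho>0\}$. All these pairs are $\rho$-separated, because $\gamma_I$ and $\rho$ are Lipschitz.

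The sets $A_0$ and $A_I$ cover the space. Indeed, at a point with $\rho>0$, join $i$ and $j$ when $\|\Phi_i-\Phi_j\|<\rho/k$. The resulting graph is disconnected, and any of its components can serve as $I$.

Cut so that each curve misses one member of every pair. Each curve meets $A_0$ or some $A_I$, and so misses $B_0$ or the corresponding $B_I$. In the first case it solves $\dot x=\Phi_1(x)$. In the second case, the sets

$$\{t\mid\dot x(t)=\Phi_i(x(t))\text{ for some }i\in I\},\qquad\{t\mid\dot x(t)=\Phi_j(x(t))\text{ for some }j\notin I\}$$

are closed, disjoint, and cover the domain. One of them is therefore the whole domain. In both cases the curve uses fewer than $k$ fields, and the induction hypothesis applies. ∎

## 3. Switchings and solutions of differential generalized equations

From now on we impose the following.

**Standing assumptions (SA).** The functions $f$ and $g$ have locally Lipschitz derivatives, and their restrictions to every ball are definable. The graph of $F$ is closed and definable. We put

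$$\Gamma:=\{(x,u)\mid0\in f(x,u)+F(u)\},\qquad\mathcal G_{x,u}(v):=f(x,u)+\nabla_uf(x,u)(v-u)+F(v).$$

A *solution in* $\Omega\subset\Gamma$ is a solution of (1) with all its values in $\Omega$.

**Definition 3.1:** A set $\Omega\subset\mathbb R^n\times\mathbb R^m$ has *bounded slope* if there is $\kappa>0$ such that, for each $(x,u)\in\Omega$,

$$\|u'-u\|\le\kappa\|x'-x\|\quad\text{for all }(x',u')\in\Omega\text{ sufficiently close to }(x,u).$$

In the terminology of [17], the mapping with graph $\Omega$ has the isolated calmness property at every point, with one constant. The neighbourhoods may depend on the point.

**Lemma 3.2:** *A definable set $\Omega\subset\mathbb R^n\times\mathbb R^m$ has bounded slope if and only if it is covered by the graphs of finitely many definable Lipschitz functions $s_1,\dots,s_k:\mathbb R^n\to\mathbb R^m$.*

**Proof:** Given such a cover, only the graphs passing through a point meet a sufficiently small neighbourhood of it. This yields bounded slope.

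Conversely, apply Lemma 2.1 to $\{0\}\times\Omega$ with $\theta:=1/(2\kappa+2)$. Each subspace $V$ lies in the cone $\{(x,u)\mid\|u\|\le\kappa\|x\|\}$. So any two points of one piece satisfy

$$\|u'-u\|\le\kappa\|x'-x\|+\tfrac12\big(\|x'-x\|+\|u'-u\|\big).$$

Each piece is therefore the graph of a Lipschitz function, which we extend to $\mathbb R^n$. ∎

In particular, a finite union of definable sets with bounded slope has bounded slope.

**Theorem 3.3:** *For a definable set $\Omega\subset\mathbb R^n\times\mathbb R^m$, the following assertions are equivalent:*

(i) *$\Omega$ has bounded slope;*

(ii) *for every $q\ge0$, every definable Lipschitz function $\hat g:\mathbb R^{n+q+m}\to\mathbb R^{n+q}$, and every definable $A\subset\mathbb R^{1+n+q+m}$, there is $M>0$ with the following property. If $T>0$ and a continuous triple $(x,w,u)$ satisfies*

$$(\dot x,\dot w)=\hat g(x,w,u)\quad\text{and}\quad(x,u)\in\Omega\quad\text{on }[0,T],\tag{6}$$

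*then $\{t\mid(t,x(t),w(t),u(t))\in A\}$ has at most $M(1+T)$ connected components.*

**Proof:** Assume (i) and take $s_1,\dots,s_k$ from Lemma 3.2. Consider the restrictions of solutions of (6) to intervals of length at most one. Theorem 2.7, applied to the fields $(x,w)\mapsto\hat g(x,w,s_j(x))$, shows that the curves $(x,w)$ form a tame family.

Cut so that each equality $s_i(x(t))=s_j(x(t))$ holds either everywhere or nowhere on the domain. The closed sets $\{t\mid u(t)=s_j(x(t))\}$ then cover the domain, and any two of them are equal or disjoint. Hence $u=s_j(x)$ throughout, for one $j$. Tameness, applied to the sets $\{(t,x,w)\mid(t,x,w,s_j(x))\in A\}$, gives the bound on intervals of length at most one. Subdividing $[0,T]$ proves (ii).

Now assume that (i) fails. Suppose first that $\{u\mid(x,u)\in\Omega\}$ is infinite for some $x$. Then it contains an arc. Take $\hat g=0$ and let $u(\cdot)$ run back and forth along this arc arbitrarily often. This violates (ii).

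Otherwise, cell decomposition represents $\Omega$ as a finite union of graphs of $C^2$-functions over $C^2$-cells in $\mathbb R^n$. If all these functions had bounded differentials, $\Omega$ would have bounded slope. So one of them, say $s:X\to\mathbb R^m$, has a coordinate $\sigma=s^j$ whose gradient $\nabla\sigma$ along $X$ is unbounded. On $X':=\{x\in X\mid\nabla\sigma(x)\ne0\}$, put $\nu:=\nabla\sigma/\|\nabla\sigma\|$. Define

$$E:=\{(x,v)\in X'\times\mathbb R\mid|v|\,\|\nu(x)-\nu(x')\|\le\|x-x'\|\text{ for all }x'\in X'\}.$$

For two points of $E$ we have

$$\|v\nu(x)-v'\nu(x')\|\le\|x-x'\|+|v-v'|.$$

Extend $(x,v)\mapsto v\nu(x)$ from $E$ to a definable Lipschitz function $\gamma$. Consider (6) with $w=(v,c)\in\mathbb R^2$ and

$$\dot x=\gamma(x,v),\qquad\dot v=c-u^j,\qquad\dot c=0.$$

Fix $x_0\in X'$ and put $\lambda:=\|\nabla\sigma(x_0)\|$. Since $\nu$ is bounded and locally Lipschitz, $E$ contains a neighbourhood of $(x_0,0)$ in $X'\times\mathbb R$. Let $\xi$ be the integral curve of $\nu$ with $\xi(0)=x_0$. The small non-zero solutions of

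$$\ddot r=\sigma(x_0)-\sigma(\xi(r))=-\lambda r+o(r)$$

are periodic, with periods tending to $2\pi/\sqrt\lambda$ as the amplitude tends to zero. Each of them gives a solution

$$x=\xi(r),\qquad v=\dot r,\qquad c=\sigma(x_0),\qquad u=s(x)$$

of (6). As $\lambda$ can be arbitrarily large, (ii) fails for $T=1$ and $A=\{v>0\}$. ∎

Parameters can be included as states with zero derivative. The bound is therefore uniform in them too, provided that the hypotheses hold for the enlarged system.

**Theorem 3.4:** *Under (SA), let $\Omega\subset\Gamma$ be a compact definable set with bounded slope. The following statements hold with constants independent of $T$ and of the solution.*

(i) *For each definable $\psi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and each $r\ge1$ there is $M>0$ such that, for every solution in $\Omega$, removing at most $M(1+T)$ points from $[0,T]$ leaves open intervals on which $\psi(x(\cdot),u(\cdot))$ is $C^r$ and its derivatives of orders $0,\dots,r$ have constant sign.*

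(ii) *There is $M>0$ such that, for every solution in $\Omega$, the functions $u$ and $\dot x$ are Lipschitz with the constant $M$, and their derivatives have total variation at most $M(1+T)$.*

(iii) *There is $M>0$ such that, for each $x_I\in\mathbb R^n$, at most $M^{1+T}$ solutions in $\Omega$ satisfy $x(0)=x_I$.*

**Proof:** Composing $g$ with the projection onto a ball containing $\Omega$, we may assume that it is definable and globally Lipschitz. Take $s_1,\dots,s_k$ from Lemma 3.2 and put $\Phi_j:=g(\cdot,s_j(\cdot))$.

Choose a cell decomposition of $\mathbb R^n$ on whose cells all $\Phi_j$ and $\psi_j:=\psi(\cdot,s_j(\cdot))$ are $C^r$. Theorem 3.3 partitions $[0,T]$ into $O(1+T)$ intervals on each of which $u=s_j(x)$ for one $j$ and $x$ stays in one cell. In the interior of such an interval, $\psi_j(x(\cdot))$ is $C^r$. Its derivatives are the values at $x(t)$ of iterated Lie derivatives of $\psi_j$ along $\Phi_j$. These are finitely many definable functions, so another application of Theorem 3.3 makes their signs constant. This proves (i).

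The derivative $\dot x$ is uniformly bounded, since $\Omega$ is compact. On the intervals above, $u=s_j(x)$ and $\dot x=\Phi_j(x)$. Hence $u$ and $\dot x$ are uniformly Lipschitz. Apply (i) with $r=2$ to the coordinates of $u$ and $g$. The coordinates of $\dot u$ and $\ddot x$ are then uniformly bounded and monotone on each of $O(1+T)$ intervals, which gives (ii).

For (iii), it suffices to find a uniform bound when $T\le1$. There is $K\in\mathbb N$ with the following two properties:

- For each solution in $\Omega$, the interval $[0,T]$ is a union of at most $K$ closed intervals on each of which $u=s_j(x)$ for one $j$.
- Along each trajectory $\xi$ of any $\Phi_i$ on an interval of length at most one, each set $\{t\mid s_i(\xi(t))=s_j(\xi(t))\}$ has at most $K$ components. This follows from Theorem 2.7.

Given a solution, put $t_0:=0$. If $t_l<T$, choose $j_l$ so that $u=s_{j_l}(x)$ holds on the longest possible interval $[t_l,t_{l+1}]$. This procedure ends after at most $K$ steps. The resulting indices and times, together with $x_I$, determine the solution.

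Suppose that $t_l$, $x(t_l)$, and $j_l$ are known. They determine the trajectory $\xi$ of $\Phi_{j_l}$ on $[t_l,T]$ with $\xi(t_l)=x(t_l)$. If $t_{l+1}<T$, then $t_{l+1}$ belongs to

$$\{t\in[t_l,T]\mid s_{j_l}(\xi(t))=s_{j_{l+1}}(\xi(t))\}.$$

It must be the right endpoint of a component of this set. Otherwise $\xi$ would also be a trajectory of $\Phi_{j_{l+1}}$ just after $t_{l+1}$. Uniqueness would then give $x=\xi$ and $u=s_{j_l}(x)$ there, contrary to the maximality of $t_{l+1}$.

Thus each step has at most $kK+1$ outcomes, and there are at most $k(kK+1)^K$ solutions. ∎

To derive bounded slope from regularity, we use the following form of the uniformity results in [2].

**Lemma 3.5:** *Let $\Omega\subset\Gamma$ be compact, and let $\mathcal G_{x,u}$ be regular at $u$ for $0$ for every $(x,u)\in\Omega$. Then there are $\beta,\kappa>0$ with the following property. Suppose that $d((x,u),\Omega)\le\beta$ and that $H$ is either $\mathcal G_{x,u}$ or $f(x,\cdot)+F$. If $v\in\mathbb B_\beta(u)$, $y,y'\in\mathbb B_\beta(0)$, and $y\in H(v)$, then there is $v'$ such that*

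$$y'\in H(v')\quad\text{and}\quad\|v'-v\|\le\kappa\|y'-y\|.\tag{7}$$

**Proof:** Fix $(\bar x,\bar u)\in\Omega$. By [2, Theorem 2.3], there are $\kappa,\mu>0$ such that the following holds for all small $\alpha>0$. If $\|\gamma(\bar u)\|\le\alpha$ and $\gamma$ is Lipschitz with the constant $\mu$ on $\mathbb B_{(2\kappa+1)\alpha}(\bar u)$, then (7) is solvable for $H=\gamma+\mathcal G_{\bar x,\bar u}$ whenever $y,y'\in\mathbb B_\alpha(0)$ and $v\in H^{-1}(y)\cap\mathbb B_\alpha(\bar u)$.

Both mappings in the statement have this form if $\alpha$ is small and $(x,u)$ is sufficiently close to $(\bar x,\bar u)$. A finite covering of $\Omega$ finishes the proof. ∎

**Theorem 3.6:** *Under (SA), a compact definable set $\Omega\subset\Gamma$ has bounded slope in each of the following cases:*

(i) *$\mathcal G_{x,u}$ is regular at $u$ for $0$ for every $(x,u)\in\Omega$, and either $\dim\operatorname{gph}F\le d$ or $\Omega$ has a neighbourhood $O$ such that all the sets $\{u\mid(x,u)\in\Gamma\cap O\}$ are finite;*

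(ii) *$\mathcal G_{x,u}$ is strongly subregular at $u$ for $0$, with one constant $\kappa$, for every $(x,u)\in\Omega$;*

(iii) *$\mathcal G_{x,u}$ is strongly regular at $u$ for $0$ for every $(x,u)\in\Omega$.*

*Hence Theorem 3.3(ii) and the conclusions of Theorem 3.4 hold in each case.*

**Proof:** Let $\ell$ be a Lipschitz constant of $f$ and $\nabla_uf$ on a ball containing a neighbourhood of $\Omega$.

In case (i), take $\beta$ and $\kappa$ from Lemma 3.5. Decreasing $\beta$ if necessary, we work with $O:=\{(x,u)\mid d((x,u),\Omega)<\beta\}$.

First we show that the dimension condition implies the finiteness condition. Fix $x$. The definable set

$$\{(y,v)\mid(x,v)\in O,\ y\in f(x,v)+F(v)\}$$

has dimension at most $d$. Its fibres over a dense set of $y\in\mathbb R^d$ are therefore finite, with at most $k$ points, say. If the fibre over $0$ had $k+1$ distinct points, then by (7) so would every fibre over a small $y$. This is impossible.

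Now cell decomposition represents $\Gamma\cap O$ by finitely many disjoint graphs of continuous functions over each cell $X$ of a decomposition of $\mathbb R^n$. Let $s$ be one of these functions, and let $x\in X$ and $u=s(x)$. For $x'\in X$ near $x$, we have

$$f(x',u)-f(x,u)\in f(x',u)+F(u).$$

So (7) gives $u'$ with $(x',u')\in\Gamma\cap O$ and $\|u'-u\|\le\kappa\ell\|x'-x\|$. Continuity and disjointness of the graphs force $u'=s(x')$ when $x'$ is close enough to $x$. Thus each graph has bounded slope, and so does $\Omega$.

In case (ii), let $(x',u')\in\Omega$ be close to $(x,u)\in\Omega$. Then

$$f(x,u)+\nabla_uf(x,u)(u'-u)-f(x',u')\in\mathcal G_{x,u}(u').$$

Consequently $\|u'-u\|\le\kappa\ell(\|x'-x\|+\|u'-u\|^2)$, which gives bounded slope with the constant $2\kappa\ell$.

Case (iii) reduces to (ii), since the constant of strong regularity can be chosen uniformly on a compact set [2, Theorem 2.6]. ∎

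**Remark 3.7:** The dimension condition holds when $m=d$ and $F$ is single-valued, monotone, a product of mappings whose graphs are planar curves, or the limiting subdifferential of a semialgebraic function [20]. If regularity holds on all of $\Gamma$, then Theorems 3.3 and 3.6 give an exact criterion: assertion (ii) of Theorem 3.3 holds for every compact definable $\Omega\subset\Gamma$ if and only if each set $\{u\mid(x,u)\in\Gamma\}$ is locally finite.

Regularity and strong regularity persist at nearby points of $\Gamma$. To treat one solution, it thus suffices to check them along it and to intersect $\Gamma$ with a finite union of small closed balls covering its range. For example, consider the Pontryagin system of an analytic optimal control problem with a closed convex semialgebraic control set. If the Hessian of the Hamiltonian in $u$ is positive definite along a continuous extremal, then strong regularity holds. Hence the derivative of the control has bounded variation, as assumed in [16].

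**Example 3.8:** Identify $\mathbb R^2$ with $\mathbb C$. Let $F(u):=u^2/|u|$ and $F(0):=0$, and consider

$$\dot x_1=x_2,\qquad\dot x_2=-x_1,\qquad0=-x_1+F(u),\qquad x(0)=(0,1).$$

The semialgebraic mapping $F$ preserves moduli and doubles arguments, so it is regular everywhere with the constant $1$. Between consecutive zeros of $x_1(t)=\sin t$ there are exactly two choices of $u$, and these choices are independent. There are $2^{\lceil T/\pi\rceil}$ solutions, each with a kink at every multiple of $\pi$ in $(0,T)$. Thus the linear and exponential growth rates in Theorem 3.4 are attained.

If $x_1$ in the constraint is replaced by the $C^\infty$-function $e^{-1/x_1^2}\sin(1/x_1)$, regularity persists. However, there is a continuum of solutions, each switching infinitely often. So smoothness cannot replace definability.

**Example 3.9:** For $x=(\tau,w)\in\mathbb R\times\mathbb C$, put

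$$\sigma(x):=\frac{\tau^3w}{\tau^4+|w|^2},\qquad\sigma(0):=0.$$

For $u=(u_1,u_2)\in\mathbb R^3\times\mathbb C$, let

$$f(x,u):=(-x,0),\qquad F(u):=(u_1,\,u_2-\sigma(u_1)),\qquad g(x,u):=(1,\,(4+2\mathrm i)u_2).$$

The function $\sigma$ is smooth away from the origin and satisfies $|\sigma(x)|\le|\tau|/2$. Hence strong subregularity holds at every point of $\Gamma$. Yet $x(t)=(t,\zeta t^{2+\mathrm i})$ gives a solution starting at the origin for every $\zeta$ with $|\zeta|=1$. Along each of them, $\operatorname{Re}w$ changes sign infinitely often. The common constant in Theorem 3.6(ii) is therefore essential.

## 4. Error bounds and path-following

Fix $T>0$, a set $\Omega\subset\Gamma$, and a point $(x_I,u_I)\in\Omega$. Let $\mathcal S$ be the set of solutions in $\Omega$ on $[0,T]$ that start at $(x_I,u_I)$. A *$\delta$-solution* is a continuous pair $(x,u)$ on $[0,T]$, with $x$ absolutely continuous, such that

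$$\|(x(0),u(0))-(x_I,u_I)\|\le\delta,\qquad\|\dot x-g(x,u)\|\le\delta\ \text{ a.e.},\qquad d((x(t),u(t)),\Omega)\le\delta\ \text{ for all }t.$$

**Theorem 4.1:** *Under (SA), let $\Omega\subset\Gamma$ be a compact definable set with bounded slope. Then there are $c,\delta_0>0$, which may depend on $T$ and $(x_I,u_I)$, such that every $\delta$-solution with $0<\delta\le\delta_0$ lies within uniform distance $c\delta$ of an element of $\mathcal S$.*

**Proof:** Suppose not. Then there are $\delta_\nu$-solutions $(x_\nu,u_\nu)$, with $\delta_\nu\le1/\nu$, whose distance from every element of $\mathcal S$ exceeds $\nu\delta_\nu$. Take $s_1,\dots,s_k$ from Lemma 3.2, with a common Lipschitz constant $L$. Then

$$\min_i\|u_\nu(t)-s_i(x_\nu(t))\|\le(1+L)\delta_\nu\quad\text{for all }t.\tag{8}$$

The functions $x_\nu$ are uniformly Lipschitz. By (8), the connected set $u_\nu([t,t'])$ is covered by $k$ balls of radius $O(t'-t+\delta_\nu)$. Its diameter is therefore $O(t'-t+\delta_\nu)$, and the bounded sequence $(u_\nu)$ is equicontinuous. Passing to a subsequence, we obtain a uniform limit $(\bar x,\bar u)\in\mathcal S$. We show that the distance to this limit is $O(\delta_\nu)$, which is a contradiction.

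Put $v_i:=s_i(\bar x(\cdot))$. Let $\ell$ be a Lipschitz constant of $g$ near $\Omega$, and set $C_0:=1+\ell+2k\ell(1+L)$. By Theorem 3.4(i), we can divide $[0,T]$ into finitely many closed intervals $J$, of length at most $1/(2C_0)$, such that:

- $\bar u=v_j$ on $J$ for some $j$;
- each $\|v_i-v_l\|$ is monotone on $J$, and is either identically zero or positive in the interior of $J$.

Fix such an interval $J=[a,b]$, and let $t^*$ be its midpoint. Put

$$\mu_\nu:=\max_J\|x_\nu-\bar x\|,\qquad\eta_\nu:=(1+L)(\delta_\nu+\mu_\nu).$$

Take $\nu$ so large that every non-zero number $\|v_i(t^*)-v_l(t^*)\|$ exceeds $2\eta_\nu+\|u_\nu(t^*)-\bar u(t^*)\|$. Fix $t\in J$ and let $J'$ be the closed interval between $t$ and $t^*$. By (8), the closed sets

$$E_i:=\{t'\in J'\mid\|u_\nu(t')-v_i(t')\|\le\eta_\nu\}$$

cover $J'$.

If $E_i$ and $E_l$ have a common point $t'$, then

$$\|v_i(t)-v_l(t)\|\le2\eta_\nu.\tag{9}$$

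Indeed, unless $v_i=v_l$ on $J$, their distance is at most $2\eta_\nu$ at $t'$ and is larger at $t^*$. By monotonicity, its value at $t$ does not exceed its value at $t'$.

Since $J'$ is connected, a chain of at most $k$ successively intersecting sets $E_i$ leads from $t$ to $t^*$. If $t^*\in E_l$, the choice of $\nu$ forces $v_l=\bar u$ on $J$. Adding the estimates (9) along the chain, we get

$$\max_J\|u_\nu-\bar u\|\le2k\eta_\nu.\tag{10}$$

Integration of the differential equation now gives

$$\mu_\nu\le\|x_\nu(a)-\bar x(a)\|+(b-a)C_0(\delta_\nu+\mu_\nu).$$

Hence $\mu_\nu\le2\|x_\nu(a)-\bar x(a)\|+\delta_\nu$. Induction over the intervals $J$, together with (10), yields the required estimate. ∎

Let $h:=T/N$ and $t_i:=ih$. Given $\Delta>0$ and errors $e_i\in\mathbb B_{\Delta h^2}(0)$, the Euler–Cauchy scheme of [2] reads

$$\begin{cases}\tilde x_{i+1}=x_i+hg(x_i,u_i),\\ e_i\in\mathcal G_{\tilde x_{i+1},u_i}(u_{i+1}),\\ x_{i+1}=x_i+\frac h2\big(g(x_i,u_i)+g(\tilde x_{i+1},u_{i+1})\big).\end{cases}\tag{11}$$

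**Assumption (R).** The set $\Omega\subset\Gamma$ is compact and definable, it has bounded slope, and $\mathcal G_{x,u}$ is regular at $u$ for $0$ for each $(x,u)\in\Omega$.

By Theorem 3.6, bounded slope follows from the other requirements if $\dim\operatorname{gph}F\le d$ or if the regularity is strong.

**Theorem 4.2:** *Assume (SA) and (R), and fix $T,\Delta>0$. There are $N_0$ and $c$ with the following property. For every solution $(\bar x,\bar u)$ in $\Omega$, every $N>N_0$, every $(x_0,u_0)\in\mathbb B_{\Delta h^2}(\bar x(0),\bar u(0))$, and all errors $e_i\in\mathbb B_{\Delta h^2}(0)$, some sequence generated by (11) satisfies*

$$\max_{0\le i\le N}\|(x_i,u_i)-(\bar x(t_i),\bar u(t_i))\|\le ch^2.$$

**Proof:** By Theorem 3.4(ii), the constants $C$ below can be chosen independently of the solution. Let $V_i$ be the variation of $\ddot{\bar x}$ on $(t_i,t_{i+1})$, so that $\sum_iV_i\le C$. Integration by parts gives

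$$\Big\|\tfrac h2\big(\dot{\bar x}(t_i)+\dot{\bar x}(t_{i+1})\big)-\int_{t_i}^{t_{i+1}}\dot{\bar x}\,dt\Big\|=\Big\|\int_{t_i}^{t_{i+1}}\big(t-t_i-\tfrac h2\big)\ddot{\bar x}\,dt\Big\|\le h^2V_i,\tag{12}$$

because the scalar factor in the last integral has mean zero.

Write $a_i:=\|x_i-\bar x(t_i)\|$, $b_i:=\|u_i-\bar u(t_i)\|$, and $\tilde a_i:=\|\tilde x_i-\bar x(t_i)\|$. Suppose that the iterates up to index $i$ have been constructed with $a_j,b_j\le h$. Then $\tilde a_{i+1}\le a_i+Ch^2$.

For $v:=\bar u(t_{i+1})$ we have $\|v-u_i\|\le Ch$. The point

$$y:=f(\tilde x_{i+1},u_i)+\nabla_uf(\tilde x_{i+1},u_i)(v-u_i)-f(\bar x(t_{i+1}),v)$$

belongs to $\mathcal G_{\tilde x_{i+1},u_i}(v)$ and satisfies $\|y\|\le C(a_i+h^2)$. For small $h$, Lemma 3.5 with $y'=e_i$ provides $u_{i+1}$ such that

$$b_{i+1}\le C(a_i+h^2).$$

By (12),

$$a_{i+1}\le a_i+Ch(a_i+b_i+\tilde a_{i+1}+b_{i+1})+h^2V_i.$$

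Put $m_i:=h^2+\max_{j\le i}a_j$. Then $b_i\le Cm_i$ and $m_{i+1}\le(1+Ch)m_i+h^2V_i$. Consequently

$$m_{i+1}\le e^{CT}\Big(1+\Delta+\sum_jV_j\Big)h^2.$$

For large $N$ this implies $a_{i+1},b_{i+1}\le h$. The induction continues and gives the estimate. ∎

Without strong regularity, the choice of $u_{i+1}$ in this proof uses the unknown solution. The *nearest-point rule* does not: it takes any solution $u_{i+1}$ of the inclusion in (11) that is closest to $u_i$.

**Theorem 4.3:** *Assume (SA), and let (R) hold for $\Omega=\Gamma\cap Q$, where $Q$ is compact and definable. Let $(x_I,u_I)\in\Gamma\cap\operatorname{int}Q$, and suppose that no solution starting at this point reaches the boundary of $Q$ at a time $\tau\le T$. Then $\mathcal S$ is non-empty and finite.*

*Moreover, for each $\Delta>0$ there are $N_0$ and $c$ such that, for $N>N_0$ and arbitrary $e_i\in\mathbb B_{\Delta h^2}(0)$, the scheme (11) with the nearest-point rule, started at $(x_I,u_I)$, performs all $N$ steps. Every resulting sequence satisfies*

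$$\min_{(\bar x,\bar u)\in\mathcal S}\ \max_{0\le i\le N}\|(x_i,u_i)-(\bar x(t_i),\bar u(t_i))\|\le ch.$$

**Proof:** Put $r_i:=d(0,f(x_i,u_i)+F(u_i))$, so that $r_0=0$. Suppose that $(x_i,u_i)\in Q$ and $r_i\le h$. Since $Q$ is compact and $\operatorname{gph}F$ is closed, for small $h$ the point $(\tilde x_{i+1},u_i)$ lies within distance $\beta$ of $\Omega$, with $\beta$ from Lemma 3.5.

The set $\mathcal G_{\tilde x_{i+1},u_i}(u_i)$ contains a point of norm at most $Ch$. By that lemma, the inclusion in (11) has a solution within $Ch$ of $u_i$. Its solution set is closed, so nearest points exist. For any of them,

$$\|u_{i+1}-u_i\|\le Ch,\qquad\|x_{i+1}-\tilde x_{i+1}\|\le Ch^2.$$

Taylor's formula gives $r_{i+1}\le Ch^2\le h$. Thus the iteration continues as long as it stays in $Q$. The piecewise linear interpolants are uniformly Lipschitz and satisfy $\|\dot x-g(x,u)\|\le Ch$ almost everywhere.

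There is $\varepsilon>0$ such that, for small $h$, all iterates have distance greater than $\varepsilon$ from the complement of $Q$. Otherwise, take $h_\nu\to0$ and $\varepsilon_\nu\to0$ for which this fails, and stop each sequence at its first violation. By the Arzelà–Ascoli theorem and the closedness of $\operatorname{gph}F$, a subsequence of the interpolants converges to a solution that reaches the boundary of $Q$ by time $T$. This was excluded.

Finally, apply Lemma 3.5 to $f(x_i,\cdot)+F$. It gives a point of $\Gamma$ within $\kappa h$ of $(x_i,u_i)$, and this point lies in $Q$ when $\kappa h\le\varepsilon$. Each interpolant is therefore a $Ch$-solution. Theorem 4.1 yields the estimate and shows that $\mathcal S\ne\emptyset$. Finiteness follows from Theorem 3.4(iii). ∎

Under strong regularity, the uniqueness part of [2, Theorem 2.3] shows that the inclusion in (11) has at most one solution in a ball of fixed radius around $u_i$. The nearest-point rule then produces the sequence from Theorem 4.2, and its error is $O(h^2)$.

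Our arguments give no explicit values for the constants, and they use the continuity of $u(\cdot)$ in an essential way. Explicit switching bounds for semialgebraic DGEs, and solutions with jumps, are not treated here.
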